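\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{\itshape Higher-Order Legendre Conditions\\ of the Fractional Calculus of Variations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Legendre condition for functionals depending on a fractional derivative of order $\alpha\in(0,1)$ gives no information in the directions where it holds with equality. We show that it is the first member $(L_0)$ of a strictly increasing sequence of pointwise conditions $(L_k)$ on the Hessian of the Lagrangian, and we determine which of them are necessary for a weak minimum. With no regularity of the Hessian, $(L_1)$ is necessary almost everywhere, and so is every $(L_k)$ in the scalar case. For vector problems with Hessian of class $C^s$, condition $(L_k)$ is necessary on an open dense set if and only if $k\le2$ or $(k-1)\alpha<\min\{2s,1\}$. It is necessary at every interior point if and only if $k\alpha<\min\{s,1+\alpha\}$. The results hold with fixed endpoints, for Riemann--Liouville and for Caputo derivatives.

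\medskip
\noindent\textbf{AMS Subject Classification:} 26A33; 49K05.
\end{abstract}

\section{Introduction}

Derivatives of noninteger order are nonlocal operators, widely used to describe systems with memory \cite{SKM}. Riewe \cite{Riewe} brought them into variational principles in order to treat friction. The resulting fractional calculus of variations now has a well developed first-order theory \cite{MT}.

The second-order theory began with Lazo and Torres \cite{LT}. They stated that, along a scalar weak minimizer of $\int_a^bL(x,y,D^\alpha y)\,dx$, the second derivative $P$ of $L$ in its last argument is nonnegative. Bourdin and Ferreira \cite{BF} observed that the proof needs a variation which has compact support together with its fractional derivative, and that no such nonzero variation exists. They gave a complete proof for vector problems with Caputo derivatives and general endpoint constraints. Yusubov, Yusubov and Mahmudov \cite{YYM1,YYM2} later found direct proofs and obtained the Weierstrass condition.

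The inequality $P\ge0$ says nothing about the kernel of $P$. It is empty, for instance, when $L$ is linear in the derivative. In the classical theory this gap is filled by the conditions of Kelley \cite{Kelley} and Goh \cite{Goh}. For Caputo control systems, Yusubov and Mahmudov \cite{YM1,YM2,YM3} derived a further necessary condition when the maximum principle or the Legendre--Clebsch condition degenerates. Theirs is the work closest to the present one. The sign of the mixed derivative of $L$ on a totally singular arc, tested on real vectors, is a condition of that type, and we claim no novelty for it.

Here we treat degeneracies of every rank and every order. Let $P$, $Q$, $R$ be the blocks of the Hessian of $L$ along the minimizer, and put
\begin{equation}\label{pencil}
\LL(x,t)=P(x)+t\,S(x)+t^2R(x),\qquad S=\omega Q+\bar\omega Q^{T},\qquad \omega=e^{-i\pi\alpha/2}.
\end{equation}
Our condition $(L_k)$ requires that $\LL(x,t)\ge-o(t^k)$ as $t\downarrow0$. Thus $(L_0)$ is the Legendre condition. Condition $(L_1)$ is a sector condition which tends to Goh's symmetry condition as $\alpha\to1$. Condition $(L_2)$ is a counterpart of Kelley's condition in which no derivative of $Q$ appears. Theorem~\ref{main} proves the necessity of $(L_k)$ in explicit ranges of $k$, $\alpha$ and the regularity of the Hessian. Theorem~\ref{sharp} shows that these ranges cannot be enlarged, even at their endpoints. To our knowledge the complex form of $(L_1)$, the higher conditions and the thresholds are new.

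Several of our tools have classical origins. Oscillating variations are the usual route to the Legendre--Hadamard condition. The matrix \eqref{pencil} is an analogue of the frequency function of linear-quadratic control \cite{Willems}, and its reduction by Schur complements parallels the treatment of singular problems in \cite{CA}. The duality argument in Lemma~\ref{two} resembles the construction of the tangent space to a measure in \cite{BBS}.

Section~\ref{s2} collects the facts we need from fractional calculus and formulates the problem. The necessary conditions are proved in Section~\ref{s3} and their sharpness in Section~\ref{s4}. Section~\ref{s5} applies them to examples, and Section~\ref{s6} concludes.

\section{The Riemann--Liouville Fractional Calculus}\label{s2}

Throughout, $0<\alpha<1$, and functions given on an interval are extended by zero.

\begin{definition}
The left Riemann--Liouville integral and derivative of $f\in L^1(a,b)$ are
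\[
I^\alpha f(x)=\frac1{\Gamma(\alpha)}\int_{-\infty}^x(x-x')^{\alpha-1}f(x')\,dx',\qquad D^\alpha f=\frac{d}{dx}I^{1-\alpha}f .
\]
The Caputo derivative of a continuous $f$ is $D^\alpha(f-f(a))$.
\end{definition}

If $u$ is bounded, then $\eta=I^\alpha u$ is continuous, $\eta(a)=0$, and both derivatives of $\eta$ equal $u$.

The Hermitian product $\ip\cdot\cdot$ is linear in its first argument. We put $\hat f(\xi)=\int f(x)e^{-i\xi x}dx$, and write $f_\pm$ for the parts of $f$ with frequencies $\pm\xi>0$. The norm of the Sobolev space $H^\sigma(\R)$ is $\|\cdot\|_\sigma$. The letters $c$ and $C$ denote positive constants. For $0<s\le1$, $C^s$ is the class of H\"older functions of exponent $s$. For $1<s\le2$ it consists of the functions with derivative in $C^{s-1}$, and $C^0$ means continuous.

If $f$ is a Schwartz function or a compactly supported $L^2$ function, then \cite[\S7]{SKM}
\begin{equation}\label{fourier}
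\widehat{I^\alpha f}(\xi)=(i\xi)^{-\alpha}\hat f(\xi),\qquad (i\xi)^{-\alpha}=\begin{cases}\omega|\xi|^{-\alpha},&\xi>0,\\ \bar\omega|\xi|^{-\alpha},&\xi<0.\end{cases}
\end{equation}
Let $\kappa$ be $x_+^{\alpha-1}/\Gamma(\alpha)$ multiplied by a smooth cutoff equal to $1$ on $[-1,b-a]$. Then $|\hat\kappa(\xi)|\le C(1+|\xi|)^{-\alpha}$. Hence, for $f$ vanishing on $(-\infty,a)$,
\begin{equation}\label{kappa}
I^\alpha f=\kappa*f\ \text{ on }[a,b],\qquad \|\kappa*f\|_{\sigma+\alpha}\le C\|f\|_\sigma\quad(\sigma\in\R).
\end{equation}
We use three standard facts (\cite[\S2.8]{Triebel}, \cite[Proposition 3.4]{DPV}).
\begin{enumerate}
\item[(F1)] Multiplication by the indicator of an interval is bounded on $H^\sigma$ for $|\sigma|<1/2$.
\item[(F2)] Multiplication by a bounded $C^s$ function is bounded on $H^\sigma$ for $|\sigma|<s\le1$.
\item[(F3)] For $0<\sigma<1$, $\int|\xi|^{2\sigma}|\hat f|^2d\xi=c_\sigma\iint|f(x)-f(x')|^2|x-x'|^{-1-2\sigma}dx\,dx'$. Consequently $H^\sigma\cap L^\infty$ is an algebra, and Lipschitz maps fixing $0$ act on $H^\sigma$.
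\end{enumerate}

Our problem is to minimize
\begin{equation}\label{J}
J[y]=\int_a^b\rho(x)\,L\bigl(x,y(x),D^\alpha y(x)\bigr)\,dx,\qquad y(a)=y_a,\quad y(b)=y_b,
\end{equation}
over continuous $y:[a,b]\to\R^n$. The Lagrangian $L(x,y,u)$ and its first and second derivatives in $(y,u)$ are continuous. The weight $\rho$ is positive, smooth and integrable on $(a,b)$. The problem of \cite{LT} has $n=1$ and $\rho=1$, while \cite{BF} has $\rho=(b-x)^{\beta-1}/\Gamma(\beta)$.

We consider curves $y^*$ for which $J[y^*]$ is finite and $D^\alpha y^*$ is essentially bounded on $[a',b]$ for every $a'>a$. Such a curve is a \emph{weak minimizer} if $J[y^*+I^\alpha u]\ge J[y^*]$ for all $u$ of small $L^\infty$ norm that vanish near $a$ and satisfy $I^\alpha u(b)=0$. Along $y^*$ we put
\[
P=\rho\Bigl(\frac{\partial^2L}{\partial u_i\partial u_j}\Bigr),\quad Q=\rho\Bigl(\frac{\partial^2L}{\partial u_i\partial y_j}\Bigr),\quad R=\rho\Bigl(\frac{\partial^2L}{\partial y_i\partial y_j}\Bigr),\quad M=\begin{pmatrix}P&Q\\Q^T&R\end{pmatrix}.
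\]
The Hessian $M$ is measurable, locally bounded in $(a,b)$, and integrable near $b$.

Let $T\subset(a,b)$ be a compact interval and $\max T<b'<b$. Put $N(\eta)^2=\int_{\min T}^b(1+|R|)|\eta|^2dx$. The kernel of $I^\alpha$ is smooth off the diagonal. Together with \eqref{kappa}, this gives for $u\in L^2(T)$
\begin{equation}\label{tail}
\sup_{[b',b]}|I^\alpha u|\le C\|u\|_{-1},\qquad N(I^\alpha u)\le C\|u\|_{-\alpha}.
\end{equation}
At a weak minimizer, for all $u\in L^2(T;\C^n)$ and $\eta=I^\alpha u$,
\begin{equation}\label{q}
q(u):=\int_a^b\bigl[\ip{Pu}{u}+2\re\ip{Q\eta}{u}+\ip{R\eta}{\eta}\bigr]dx\ge0\qquad\text{whenever }\eta(b)=0 .
\end{equation}
For real bounded $u$ this is the nonnegativity of the second variation. It extends to $L^2$ by density, the constraint being restored by adding a small constant on $T$. It extends to complex $u$ because $q(u)=q(\re u)+q(\im u)$.

\begin{remark}\label{dim}
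The constraint $\eta(b)=0$ consists of $n$ linear equations. Any linear family of variations with $n+1$ parameters therefore contains a member, with parameter of norm one, that satisfies it. In this way we avoid the difficulty found in \cite{BF}.
\end{remark}

\begin{remark}
Only \eqref{q} is used below. Our necessary conditions thus hold equally for Caputo derivatives, for any constraints on $(y(a),y(b))$, and with an additional endpoint cost.
\end{remark}

\section{The Higher-Order Legendre Necessary Conditions}\label{s3}

\begin{definition}
Let $k\ge0$ be an integer. A Hermitian matrix $A(x,t)$ satisfies $(L_k)$ at $x$ if
\[
\liminf_{t\downarrow0}\;t^{-k}\min_{v\in\C^n,\ |v|=1}\ip{A(x,t)v}{v}\ge0 .
\]
The curve $y^*$ satisfies the \emph{Legendre condition of order $k$}, also denoted by $(L_k)$, if the matrix $\LL$ in \eqref{pencil} does.
\end{definition}

Clearly $(L_k)$ implies $(L_{k-1})$. The proof of the first lemma shows how to check these conditions in finitely many algebraic steps.

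\begin{lemma}\label{schur}
Let $0\le s\le1$, and let $A(x,t)=\sum_jA_j(x)t^j$ be a series of Hermitian matrices that converges in $C^s(T)$ for small $t$. Suppose that $(L_k)$ fails on a dense subset of $T$. Then there are a subinterval $T'$, constants $c,t_0>0$, and a polynomial $v(x,t)$ in $t$ with coefficients in $C^s(T';\C^n)$, such that
\[
\ip{A(x,t)v(x,t)}{v(x,t)}\le-ct^k\qquad(x\in T',\ 0<t<t_0).
\]
\end{lemma}

\begin{proof}
We use induction on $k$. If $A_0$ has a negative eigenvalue at some point, a constant vector works near that point. This settles $k=0$.

Otherwise $A_0\ge0$. Near a point of maximal rank, $A_0$ has constant rank $\nu$, and $\nu<n$ because $(L_k)$ fails. After a constant unitary change of basis, the leading $\nu\times\nu$ block $A_{11}$ of $A$ is positive definite at $t=0$ on a subinterval. The Schur complement $A_{22}-A_{21}A_{11}^{-1}A_{12}$ vanishes at $t=0$. It therefore equals $tB$, where $B$ is a series of the same kind.

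The matrix $A$ is congruent to $\operatorname{diag}(A_{11},tB)$ through a matrix that is bounded together with its inverse. So $(L_k)$ for $A$ is equivalent to $(L_{k-1})$ for $B$. Let $v'$ be given by the induction hypothesis for $B$. Take $v=(-A_{11}^{-1}A_{12}v',v')$ and discard the powers of $t$ above $k$. Doing so changes $\ip{Av}{v}$ by $O(t^{k+1})$.
\end{proof}

Apply this reduction to $\LL$ at a fixed point. With $\ker P\subset\C^n$, and with $P^+$ the pseudoinverse of $P$, we find:
\begin{enumerate}
\item[$(L_0)$] $P\ge0$.
\item[$(L_1)$] In addition, $\ip{Sv}{v}\ge0$ for all $v\in\ker P$.
\item[$(L_2)$] In addition, $\ip{Rv}{v}\ge\ip{P^+Sv}{Sv}$ for all $v\in\ker P$ with $\ip{Sv}{v}=0$.
\end{enumerate}
For $n=1$ we have $S=2\cos(\pi\alpha/2)Q$. Then $(L_2)$ says that the first nonzero number among $P,Q,R$, if there is one, is positive. It implies every $(L_k)$.

Projections onto kernels of measurable matrices are measurable. Applying them to a countable dense set of vectors, we see that if one of the three conditions fails on a set of positive measure, then a violating vector can be chosen bounded and measurable on a smaller set of positive measure. We use such choices without further comment.

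For $\lambda\ge1$ put
\[
t=\lambda^{-\alpha},\qquad e_\lambda(x)=e^{i\lambda x},\qquad r_\lambda f=I^\alpha(e_\lambda f)-\omega t\,e_\lambda f .
\]

\begin{lemma}\label{osc}
Let $0\le\sigma<1/2$, and let $f,h\in H^\sigma$ vanish outside $T$. Along some sequence $\lambda\to\infty$,
\begin{equation}\label{rem}
\Bigl|\int\ip{r_\lambda f}{e_\lambda h}\,dx\Bigr|+N(r_\lambda f)^2=o(\lambda^{-\alpha-2\sigma}).
\end{equation}
One sequence can be chosen for any finite number of triples $(f,h,\sigma)$.
\end{lemma}

\begin{proof}
Let $d_\lambda(\xi)=|(i(\lambda+\xi))^{-\alpha}-(i\lambda)^{-\alpha}|$. By \eqref{fourier}, $|\widehat{r_\lambda f}(\lambda+\xi)|=d_\lambda(\xi)|\hat f(\xi)|$. So the first term of \eqref{rem} is at most $\int d_\lambda|\hat f||\hat h|$.

Split $r_\lambda f$ according to whether $|\lambda+\xi|>1$ or not. In the first range $d_\lambda\le2$, so that part has squared $L^2$ norm at most $C\int d_\lambda|\hat f|^2$. In the second range $d_\lambda$ has bounded integral. By Cauchy--Schwarz, the squared sup norm of that part obeys the same bound. This controls the contribution of $[\min T,b']$ to $N(r_\lambda f)^2$. On $[b',b]$ we use \eqref{tail} and the inequality $(1+|\lambda+\xi|)^{-2}\le C(\lambda^{-2}+d_\lambda(\xi))$, which is checked separately for $|\lambda+\xi|\ge\lambda/2$ and $|\lambda+\xi|<\lambda/2$. The left side of \eqref{rem} is therefore at most
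\[
C\lambda^{-2}\|f\|_0^2+C\int d_\lambda\,(|\hat f|^2+|\hat h|^2)\,d\xi .
\]
Next,
\[
\frac1\Lambda\int_\Lambda^{2\Lambda}d_\lambda(\xi)\,d\lambda\le C\Lambda^{-\alpha}\min\{1,|\xi|/\Lambda\}.
\]
For $|\xi|\le\Lambda/2$ this follows from the mean value theorem. Otherwise it follows from the local integrability of $|\cdot|^{-\alpha}$. The function $\Lambda^{2\sigma}\min\{1,|\xi|/\Lambda\}$ is at most $|\xi|^{2\sigma}$ and tends to zero as $\Lambda\to\infty$. By dominated convergence, the mean over $[\Lambda,2\Lambda]$ of $\lambda^{\alpha+2\sigma}$ times the left side of \eqref{rem} tends to zero. The same is true of a finite sum of such quantities, which gives the sequence.
\end{proof}

By linearity, \eqref{rem} is uniform for $f$ and $h$ in bounded subsets of finite-dimensional spaces.

To reach $(L_2)$ we need \eqref{rem} with $\sigma=\alpha/2$, although $\ker P$ is only measurable. The next lemma gains this regularity by duality. It replaces $\ker P$ by a larger family of subspaces that has enough sections in $H^{\alpha/2}$.

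\begin{lemma}\label{two}
Suppose that \eqref{q} holds and that $(L_1)$ holds almost everywhere. Then $(L_2)$ holds on a subset of $T$ of positive measure.
\end{lemma}

\begin{proof}
\emph{Step 1: regular projections.} Let $\mathcal A$ consist of the functions in $H^{\alpha/2}\cap L^\infty$ that vanish outside $T$. By (F1) and (F3) it is an algebra with unit $1_T$.

Let $G$ be a Hermitian $2n\times2n$ matrix over $\mathcal A$. Let $\nu$ be the essential maximum of its rank on $T$, and let $E_G\subset T$ be the set where the rank is $\nu$. Almost everywhere on $T$ we can write $\det(\mu+G)=\mu^{2n-\nu}p(\mu)$, where the polynomial $p$ has coefficients in $\mathcal A$. The matrix $Z_G=p(0)\,p(-G)$ has entries in $\mathcal A$ and vanishes off $E_G$. On $E_G$ it is a positive multiple of the orthogonal projection onto $\ker G$.

\emph{Step 2: relaxation.} Put $K(x)=\{(v,Q(x)^Tv):v\in\ker P(x)\}\subset\C^{2n}$. For $U=(u,u')\in L^2(T;\C^{2n})$, $w\in L^2(T;\C^n)$ and $\eta=I^\alpha(u+w)$, define
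\[
\tilde q(U,w)=\int_a^b\bigl[\ip{Pw}{w}+2\re\ip{\eta}{u'+Q^Tw}+\ip{R\eta}{\eta}\bigr]dx .
\]
If $U(x)\in K(x)$ almost everywhere, then $\tilde q(U,w)=q(u+w)$. By \eqref{kappa} and \eqref{tail}, both $\tilde q$ and $\eta(b)$ are continuous in $(U,w)$ for the norm $\|U\|_{-\alpha/2}+\|w\|_0$. Hence
\begin{equation}\label{relax}
\tilde q(U,w)\ge0\qquad\text{whenever }\eta(b)=0
\end{equation}
for every $U\in L^2(T;\C^{2n})$ in the $H^{-\alpha/2}$ closure of the $L^2$ sections of $K$. (Along an approximating sequence, restore the constraint by adding a small constant to $w$.)

The annihilator of these sections is
\[
\mathcal N=\{\psi\in H^{\alpha/2}(\R;\C^{2n}):\psi(x)\perp K(x)\text{ for almost every }x\in T\}.
\]
Choose as many $\psi_1,\dots,\psi_\nu\in\mathcal N\cap\mathcal A^{2n}$ as possible that are linearly independent at each point of a set of positive measure; possibly $\nu=0$. Put $G=\sum\psi_j\psi_j^*$ and $\tilde K=\ker G$, so that $\tilde K\supset K$.

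If $\psi\in\mathcal N$, then $1_T\psi/\max\{1,|\psi|\}\in\mathcal N\cap\mathcal A^{2n}$. By maximality, $\psi\perp\tilde K$ almost everywhere on $E_G$. The Hahn--Banach theorem now gives \eqref{relax} for every $L^2$ section $U$ of $\tilde K$ that vanishes off $E_G$.

\emph{Step 3: the terms of order $t$.} Let $\Sigma$ be the constant Hermitian matrix with $\ip{\Sigma F}{F}=2\re(\omega\ip fh)$ for $F=(f,h)\in\C^{2n}$. We claim that $\Sigma\ge0$ on $\tilde K$ almost everywhere in $E_G$. If not, multiply a violating section by the indicators of $n+1$ disjoint sets. We obtain an $(n+1)$-dimensional space of sections $F$ on which $\int\ip{\Sigma F}{F}$ is negative definite. Lemma~\ref{osc} with $\sigma=0$ gives
\[
\tilde q(e_\lambda F,0)=t\int\ip{\Sigma F}{F}\,dx+o(t)
\]
along a sequence. By Remark~\ref{dim}, this contradicts \eqref{relax}.

Consequently $K_0=\{F\in\tilde K:\ip{\Sigma F}{F}=0\}$ is a subspace at almost every point of $E_G$. Put $G'=Z_G\Sigma Z_G$, $E=E_G\cap E_{G'}$ and $Z=Z_GZ_{G'}$. The set $E$ has positive measure, because either $G'=0$ and $E_{G'}=T$, or else $E_{G'}\subset E_G$. On $E$ we have $\ker G'=K_0\oplus\tilde K^\perp$. So $Z$ is a positive multiple of the projection onto $K_0$ on $E$, and vanishes off $E$. The functions $Z\phi$ with $\phi\in C_c^\infty(\R;\C^{2n})$ belong to $H^{\alpha/2}$. They are dense among the $L^2$ sections of $K_0$ over $E$, since a section orthogonal to all of them is annihilated by $Z$.

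\emph{Step 4: the terms of order $t^2$.} Let $F=(f,h)=Z\phi$ and $w\in L^2(T;\C^n)$, and consider the pair $(e_\lambda F,te_\lambda w)$. For it,
\[
\eta=\omega te_\lambda(f+tw)+r_\lambda f+t\,r_\lambda w .
\]
Apply Lemma~\ref{osc} to $(f,h)$ with $\sigma=\alpha/2$ and to $(w,h)$ with $\sigma=0$. Along a sequence,
\[
N(\eta-\omega te_\lambda f)=o(t),\qquad \int\ip{\eta}{e_\lambda h}\,dx=\omega t\int\ip{f+tw}{h}\,dx+o(t^2).
\]
Since $\ip{\Sigma F}{F}=0$, we get $\tilde q(e_\lambda F,te_\lambda w)=t^2\mathcal B(F,w)+o(t^2)$, where
\[
\mathcal B(F,w)=\int_T\Bigl[\ip{Pw}{w}+2\re\bigl(\omega\ip{Qf}{w}+\omega\ip wh\bigr)+\ip{Rf}{f}\Bigr]dx .
\]
By \eqref{relax} and Remark~\ref{dim}, $\mathcal B$ is not negative definite on any $(n+1)$-dimensional space of such pairs $(F,w)$. As $\mathcal B$ is continuous on $L^2$, the same holds when $F$ is any $L^2$ section of $K_0$ over $E$.

Suppose that $(L_2)$ fails on a subset of $E$ of positive measure, with violating vector $v$. Then $F=(v,Q^Tv)$ lies in $K_0$, because $\ip{\Sigma F}{F}=\ip{Sv}{v}=0$. For $w=-P^+Sv$, the integrand of $\mathcal B$ is
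\[
\ip{Pw}{w}+2\re\ip{Sv}{w}+\ip{Rv}{v}=\ip{Rv}{v}-\ip{P^+Sv}{Sv}<0 .
\]
Multiplying $(F,w)$ by the indicators of $n+1$ disjoint sets gives a contradiction. So $(L_2)$ holds almost everywhere on $E$.
\end{proof}

We can now prove the main result. For maximizers, replace $L$ by $-L$.

\begin{theorem}\label{main}
Let $y^*$ be a weak minimizer of \eqref{J}, with Hessian $M$.
\begin{enumerate}
\item[(a)] Condition $(L_1)$ holds almost everywhere. If $n=1$, every $(L_k)$ holds almost everywhere.
\item[(b)] Condition $(L_2)$ holds on a set that meets every subinterval of $(a,b)$ in positive measure. If $M$ is continuous in $(a,b)$, it holds on an open dense set.
\item[(c)] If $M$ is locally of class $C^s$ in $(a,b)$, with $0<s\le2$, and $(k-1)\alpha<\min\{2s,1\}$, then $(L_k)$ holds on an open dense set.
\item[(d)] If $M$ is of class $C^s$ near a point $x_0\in(a,b)$, with $0<s\le2$, and $k\alpha<\min\{s,1+\alpha\}$, then $(L_k)$ holds at $x_0$.
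\end{enumerate}
\end{theorem}

\begin{proof}
For $f\in L^2(T;\C^n)$, expanding \eqref{q} gives
\begin{equation}\label{expand}
q(e_\lambda f)=\int\ip{\LL(x,t)f}{f}+2\re\int\ip{r_\lambda f}{e_\lambda(Q^T+\omega tR)f}+\int_a^b\ip{R\,r_\lambda f}{r_\lambda f}.
\end{equation}

(a) Suppose that $(L_1)$ fails on a set of positive measure. On a set of positive measure inside some $T$, there is then a measurable unit vector $v$ for which either $\ip{Pv}{v}\le-c$, or $Pv=0$ and $\ip{Sv}{v}\le-c$. In both cases $\ip{\LL v}{v}\le-ct/2$ there for small $t$. Let $f=\phi v$, where $\phi$ ranges over the span of the indicators of $n+1$ disjoint subsets of positive measure. By Lemma~\ref{osc} with $\sigma=0$, the last two terms of \eqref{expand} are $o(t)$ along a sequence. By Remark~\ref{dim}, this contradicts \eqref{q}.

Now let $n=1$. It remains to show that $E=\{x\in(a,b):P=Q=0,\ R<0\}$ is a null set. Otherwise take $x_0\in E$ that is a density point of $E$ and a Lebesgue point of $R$. Fix a three-dimensional subspace of $C_c^\infty(-1,1)$. For small $\varepsilon>0$, choose a unit vector $\phi_\varepsilon$ in it such that
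\[
u_\varepsilon(x)=1_E(x)\,\phi_\varepsilon\bigl((x-x_0)/\varepsilon\bigr)\quad\text{satisfies}\quad \int u_\varepsilon\,dx=0,\quad I^\alpha u_\varepsilon(b)=0 .
\]
Along a sequence, $\phi_\varepsilon\to\phi\ne0$. The functions $g_\varepsilon(\zeta)=u_\varepsilon(x_0+\varepsilon\zeta)$ are uniformly bounded and tend to $\phi$ in $L^1$, so $I^\alpha g_\varepsilon\to I^\alpha\phi$ pointwise. They have mean zero, so $|I^\alpha g_\varepsilon(\zeta)|\le C(1+|\zeta|)^{\alpha-2}$. Hence the convergence also holds in $L^2(\R)$.

Only the last term of $q(u_\varepsilon)$ is nonzero, and $I^\alpha u_\varepsilon(x_0+\varepsilon\zeta)=\varepsilon^\alpha I^\alpha g_\varepsilon(\zeta)$. For fixed $b'\in(x_0,b)$, the interval $[b',b]$ contributes $O(\varepsilon^4)$. On the rest of the support of $I^\alpha u_\varepsilon$ the function $R$ is bounded, and $R(x_0+\varepsilon\,\cdot)\to R(x_0)$ locally in measure. Therefore
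\[
\varepsilon^{-1-2\alpha}q(u_\varepsilon)\to R(x_0)\|I^\alpha\phi\|_0^2<0,
\]
contrary to \eqref{q}.

(b) The first assertion follows from (a) and Lemma~\ref{two}. Let $M$ be continuous. If $(L_2)$ failed on a dense subset of an interval, Lemma~\ref{schur} with $s=0$ would show that it fails on a whole subinterval. This is impossible, so the set where it fails is nowhere dense.

(c) We may assume $s\le1$. Choose $0\le\sigma<\min\{s,1/2\}$ with $\alpha+2\sigma\ge k\alpha$. Suppose that $(L_k)$ fails on a dense subset of an interval, and take $T'$ and $v$ from Lemma~\ref{schur}. Let $f=\phi\,v(\cdot,t)$, where $\phi$ is a unit vector in a fixed $(n+1)$-dimensional space of smooth functions supported in the interior of $T'$.

The first term of \eqref{expand} is at most $-ct^k$. The functions $f$ and $(Q^T+\omega tR)f$ stay in a bounded subset of a finite-dimensional space of compactly supported $C^s$ functions, and such functions lie in $H^\sigma$. By Lemma~\ref{osc}, the other terms are $o(\lambda^{-\alpha-2\sigma})=o(t^k)$ along a sequence. By Remark~\ref{dim}, this contradicts \eqref{q}.

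(d) Translate so that $x_0=0$, and suppose that $(L_k)$ fails there. Lemma~\ref{schur}, applied to $\LL(0,t)$, gives a polynomial $v(t)$ with $\ip{\LL(0,t)v(t)}{v(t)}\le-ct^k$ for small $t$. Fix a real nonzero $\theta\in C_c^\infty(1,2)$, and define a $\C^{2n}$-valued function by
\[
W_t(\zeta)=\int\theta(\xi)\,\bigl(v(t\xi^{-\alpha}),\ \omega t\xi^{-\alpha}v(t\xi^{-\alpha})\bigr)\,e^{i\xi\zeta}\,d\xi .
\]
It is a polynomial in $t$ with Schwartz coefficients. By \eqref{fourier}, $W_t(\lambda x)=(u_\lambda(x),I^\alpha u_\lambda(x))$ for a Schwartz function $u_\lambda$.

Let $T$ be a neighbourhood of $0$ on which $M$ is of class $C^s$. Off $T$ we have $|W_t(\lambda x)|\le C_j(\lambda|x|)^{-j}$ for every $j$. So $I^\alpha(1_Tu_\lambda)-I^\alpha u_\lambda=O(\lambda^{-\infty})$ uniformly on $[a,b]$. There is then a constant vector $c_\lambda=O(\lambda^{-\infty})$ such that $u=1_T(u_\lambda+c_\lambda)$ satisfies $I^\alpha u(b)=0$.

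On $T$ write $M(x)=M(0)+xM_1+O(|x|^s)$, with $M_1=0$ if $s\le1$. Then
\[
0\le\lambda q(u)=\int\ip{M(0)W_t}{W_t}\,d\zeta+\frac1\lambda\int\zeta\,\ip{M_1W_t}{W_t}\,d\zeta+O(\lambda^{-s}).
\]
By Plancherel's theorem, the first integral equals
\[
2\pi\int\theta(\xi)^2\,\ip{\LL(0,t\xi^{-\alpha})v(t\xi^{-\alpha})}{v(t\xi^{-\alpha})}\,d\xi\le-ct^k .
\]
The second integral is $O(t)$. Indeed, $W_0$ is a constant vector times $\int\theta e^{i\xi\zeta}d\xi$, and the modulus of this function is even in $\zeta$. Thus $\lambda^{-k\alpha}\le C(\lambda^{-1-\alpha}+\lambda^{-s})$ for large $\lambda$, contrary to the hypothesis.
\end{proof}

\section{Sharpness of the Conditions}\label{s4}

In this section $\rho=1$ and $y_a=y_b=0$. Put $\|f\|_*^2=\frac1{2\pi}\int|\xi|^{-\alpha}|\hat f|^2d\xi$. The counterexamples rest on two inequalities.

\begin{lemma}\label{hardy}
Let $\alpha\le\mu<2$ and $x_0\in(a,b)$. For all $f\in L^2(a,b)$,
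\[
\int_a^b|x-x_0|^\mu|f|^2dx+\|f_-\|_*^2\ge c\|f\|_{-\mu/2}^2 .
\]
\end{lemma}

\begin{proof}
We may take $x_0=0$. Since $\|f_-\|_{-\mu/2}\le\|f_-\|_*$, it suffices to bound $f_+$. For $\xi>0$, average the inequality $|\hat f(\xi)|^2\le2|\hat f(\xi)-\hat f(\xi')|^2+2|\hat f(\xi')|^2$ over $\xi'\in[-2(1+\xi),-(1+\xi)]$. Multiplying by $(1+\xi)^{-\mu}$ and integrating gives
\[
\|f_+\|_{-\mu/2}^2\le C\iint\frac{|\hat f(\xi)-\hat f(\xi')|^2}{|\xi-\xi'|^{1+\mu}}\,d\xi\,d\xi'+C\int_{-\infty}^{-1}|\xi'|^{-\mu}|\hat f(\xi')|^2d\xi' .
\]
Apply (F3) to $\hat f$ in the first term, and use $\mu\ge\alpha$ in the second.
\end{proof}

\begin{lemma}\label{analytic}
Let $\alpha/2<s\le1/2$. There are a function $g\in C^s(\R;\C^2)$ with $|g|=1$, real analytic if $s=1/2$, and a constant $C_0$, such that for all $f\in L^2(a,b)$
\[
\|f\|_*^2-\|gf\|_*^2+C_0\|f_-\|_*^2\ge c\|f\|_{-\alpha/2-s}^2 .
\]
\end{lemma}

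\begin{proof}
\emph{Step 1: the function $g$.} We construct a periodic $g$ that extends to a bounded holomorphic function in the upper half-plane and satisfies
\begin{equation}\label{gap}
1-|g(x+i\tau)|^2\ge c\tau^{2s}\qquad(0<\tau\le1).
\end{equation}
For $s=1/2$ take $g=(e^{ix},0)$.

For $s<1/2$ take the Weierstrass function $g_1=\delta\sum_{j\ge0}2^{-js}e^{i2^jx}\in C^s$, with $\delta>0$ so small that $|g_1|\le1/2$. Let $g_2=\exp(\varphi+i\tilde\varphi)$, where $\varphi=\frac12\log(1-|g_1|^2)$ and $\tilde\varphi$ is its conjugate function. By Privalov's theorem, conjugation preserves periodic $C^s$ for $0<s<1$ \cite[Chapter III, \S13]{Zygmund}. So $g=(g_1,g_2)\in C^s$ and $|g|=1$ on $\R$.

Let $\mathcal P_\tau$ be the Poisson kernel. Then
\[
1-|g(x+i\tau)|^2=\int|g(x')-g(x+i\tau)|^2\,\mathcal P_\tau(x-x')\,dx' .
\]
Choose $\psi$ with $\hat\psi\in C_c^\infty(1/2,2)$ and $\hat\psi(1)=1$. Put $\psi_j=2^j\psi(2^j\cdot)$, where $2^{-j}\le\tau<2^{1-j}$. Then $|\psi_j|\le C\mathcal P_\tau$, and $|\psi_j*(g_1-\text{const})|=\delta2^{-js}$. The Cauchy--Schwarz inequality gives \eqref{gap}.

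\emph{Step 2: positive frequencies.} For $\mu>0$ define
\[
[f]_\mu^2=\frac{2^\alpha}{\Gamma(\alpha)}\int_0^1\|\mathcal P_\tau*f\|_0^2\,\tau^{\mu-1}d\tau .
\]
Since $\hat{\mathcal P}_\tau=e^{-\tau|\xi|}$, this norm is equivalent to $\|f\|_{-\mu/2}$. For $\mu=\alpha$, integrating over $(0,\infty)$ would give $\|f\|_*^2$. The Fourier weight of the difference is at most $C|\xi|^{-\alpha}e^{-|\xi|}$. For functions supported in $[a,b]$ we have $\sup_{|\xi|\le1}|\hat f|\le C\|f\|_{-1}$, and therefore
\begin{equation}\label{low}
0\le\|f\|_*^2-[f]_\alpha^2\le C\|f\|_{-1}^2 .
\end{equation}
The product $gf_+$ has positive spectrum, and $\mathcal P_\tau*(gf_+)=g(\cdot+i\tau)\,(\mathcal P_\tau*f_+)$. By \eqref{gap},
\begin{equation}\label{gain}
[gf_+]_\mu\le[f_+]_\mu\quad(\mu>0),\qquad [f_+]_\alpha^2-[gf_+]_\alpha^2\ge c\|f_+\|_{-\alpha/2-s}^2 .
\end{equation}

\emph{Step 3: negative frequencies.} We claim that
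\begin{equation}\label{hankel}
\|gf_-\|_{-\alpha/2}+\|(gf_-)_+\|_{s-\alpha/2}\le C\|f_-\|_{-\alpha/2}.
\end{equation}
The first term is bounded by (F2). For the second, let $\Delta_j^\pm$ restrict the frequencies to $\pm\xi\in[2^j-1,2^{j+1}-1)$, $j\ge0$. Let $m=\max\{j,l\}\ge1$. The frequency ranges of $\Delta_j^+$ and $\Delta_l^-$ are at least $2^{m-1}$ apart. By mollification, $g$ lies within uniform distance $C2^{-sm}$ of a function with spectrum in $|\xi|<2^{m-1}$. Hence
\[
\|\Delta_j^+(g\Delta_l^-f)\|_0\le C2^{-s\max\{j,l\}}\|\Delta_l^-f\|_0 ,
\]
the case $j=l=0$ being trivial. The numbers $2^{j(s-\alpha/2)}2^{-s\max\{j,l\}}2^{l\alpha/2}$ decay geometrically in $|j-l|$, because $s>\alpha/2$. Young's inequality proves \eqref{hankel}.

\emph{Step 4: conclusion.} Expand $[gf_++gf_-]_\alpha^2$. By \eqref{gain} and \eqref{hankel}, the mixed term is bounded by
\[
C\|gf_+\|_{-\alpha/2-s}\|(gf_-)_+\|_{s-\alpha/2}\le C\|f_+\|_{-\alpha/2-s}\|f_-\|_* .
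\]
Also $\|gf\|_{-1}\le C\|f\|_{-1}+C\|f_-\|_*$, by \eqref{gain} with $\mu=2$ and \eqref{hankel}. Applying \eqref{low} to $f$ and to $gf$, we obtain
\[
\|f\|_*^2-\|gf\|_*^2\ge c\|f\|_{-\alpha/2-s}^2-C\|f_-\|_*^2-C\|f\|_{-1}^2 .
\]
The last term can be absorbed, because for every $\varepsilon>0$
\[
\|f\|_{-1}\le\varepsilon\|f\|_{-\alpha/2-s}+C_\varepsilon\|f_-\|_*\qquad(f\in L^2(a,b)).
\]
Indeed, otherwise there is a sequence bounded in $H^{-\alpha/2-s}$ with $\|f_j\|_{-1}=1$ and $\|(f_j)_-\|_*\to0$. Since $\alpha/2+s<1$, Rellich's theorem gives a nonzero limit supported in $[a,b]$. Its Fourier transform is entire and vanishes for $\xi<0$, which is impossible.
\end{proof}

\begin{theorem}\label{sharp}
In each of the following cases there are a dimension $n$ and a Lagrangian, quadratic in $(y,u)$, such that $J[I^\alpha u]\ge0$ for all $u\in L^2(a,b;\R^n)$, so that $y^*=0$ is a minimizer, and the stated properties hold.
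\begin{enumerate}
\item[(i)] If $k\ge3$ and $(k-1)\alpha\ge1$: $M$ is real analytic and $(L_k)$ fails at every point.
\item[(ii)] If $k\ge3$ and $(k-1)\alpha<1$: $M\in C^{(k-1)\alpha/2}$ and $(L_k)$ fails at every point.
\item[(iii)] If $k\ge1$ and $k\alpha<2$: $M\in C^{k\alpha}$ and $(L_k)$ fails at a prescribed point $x_0\in(a,b)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use complex unknowns and take for $L(x,\eta,u)$ a Hermitian form in $(\eta,u)$. Separating real and imaginary parts turns it into a real Lagrangian. The real form of a Hermitian matrix $A=A_1+iA_2$ is $\left(\begin{smallmatrix}A_1&-A_2\\A_2&A_1\end{smallmatrix}\right)$, and it maps $(W,-iW)$ to $(AW,-iAW)$. Hence the form of $\LL(x,t)$ at the vector $(v,-iv)$ equals $4L(x,\omega tv,v)$. To violate $(L_k)$ at $x$, it is enough to find a bounded $v(t)$ with $L(x,\omega tv,v)\le-ct^k$.

Define
\[
\ell_0(\eta,u)=\frac{\re\ip\eta u}{\cos(\pi\alpha/2)},\qquad \ell_-(\eta,u)=\frac{\im(\bar\omega\ip\eta u)}{\sin\pi\alpha}.
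\]
By \eqref{fourier}, when $\eta=I^\alpha u$ their integrals over $(a,b)$ are $\|u\|_*^2$ and $\|u_-\|_*^2$. When $\eta=\omega tu$, their values are $t|u|^2$ and $0$.

In case (iii) let $u_1$ be scalar and put
\[
\ell=|x-x_0|^{k\alpha}|u_1|^2+\ell_-(\eta_1,u_1).
\]
In cases (i) and (ii) take $g$ and $C_0$ from Lemma~\ref{analytic} with $2s=\min\{(k-1)\alpha,1\}$. This is allowed because $k\ge3$. With a further unknown $u'\in\C^2$, put
\[
\ell=\ell_0(\eta_1,u_1)+\ell_0(\eta',u')-2\re\bigl(\bar\omega\ip{\eta'}{g(x)u_1}\bigr)+C_0\,\ell_-(\eta_1,u_1).
\]
By \eqref{fourier}, the integral of the third term is at least $-2\|u'\|_*\|gu_1\|_*\ge-\|u'\|_*^2-\|gu_1\|_*^2$. Lemmas~\ref{hardy} and~\ref{analytic} thus give, in all three cases,
\begin{equation}\label{coerc}
\int_a^b\ell\,dx\ge c\|u_1\|_{-k\alpha/2}^2 .
\end{equation}
On the other hand, $\ell$ vanishes when $u_1=1$, $u'=g(x)$ and $\eta=\omega tu$. This holds at every $x$ in cases (i) and (ii), and at $x_0$ in case (iii).

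Let $m=\lceil k/2\rceil$ and $p=\lfloor k/2\rfloor$. Add scalar unknowns $(\eta_j,u_j)$ for $2\le j\le m$, write $\eta_0=u_1$, and set
\[
L=\ell+\sum_{j=2}^m|u_j-\eta_{j-1}|^2-\varepsilon\re(\eta_m\bar\eta_p).
\]
The Hessian has the stated regularity. Choose $u_j=(\omega t)^{j-1}$, $u'=g(x)$ and $\eta=\omega tu$. At the points where $\ell$ vanishes we get $L=-\varepsilon t^k\cos((m-p)\pi\alpha/2)$. Since $m-p\in\{0,1\}$, condition $(L_k)$ fails there.

It remains to show that $J\ge0$ for small $\varepsilon>0$. Let $\eta=I^\alpha u$. Put $d_1=0$ and $d_j=1_{(a,b)}(u_j-\eta_{j-1})$ for $j\ge2$. Define $Y_0=u_1$ and $Y_j=\kappa*(Y_{j-1}+d_j)$. By \eqref{kappa}, $Y_j=\eta_j$ on $(a,b)$. Since $m-1<k/2$, induction gives
\[
\|Y_j\|_{(j-k/2)\alpha}\le CX\quad(0\le j\le m),\qquad X^2=\|u_1\|_{-k\alpha/2}^2+\sum_{j}\|d_j\|_0^2 .
\]
With $\sigma=(m-k/2)\alpha\in\{0,\alpha/2\}$, property (F1) yields
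\[
\Bigl|\int_a^b\eta_m\bar\eta_p\,dx\Bigr|\le\|1_{(a,b)}Y_m\|_\sigma\|Y_p\|_{-\sigma}\le CX^2 .
\]
By \eqref{coerc}, $J\ge(c-C\varepsilon)X^2\ge0$ for small $\varepsilon$.
\end{proof}

Together, Theorems~\ref{main} and~\ref{sharp} give the classification announced in the abstract. Fix $0<s\le2$ and consider all problems with Hessian of class $C^s$, in all dimensions. Then
\begin{align*}
(L_k)\text{ is necessary on an open dense set}&\iff k\le2\ \text{ or }\ (k-1)\alpha<\min\{2s,1\},\\
(L_k)\text{ is necessary at every interior point}&\iff k\alpha<\min\{s,1+\alpha\}.
\end{align*}
By case (i), further smoothness adds nothing.

\section{Illustrative Examples}\label{s5}

In the examples $\rho=1$, the boundary values are zero, and $y^*=0$ is an extremal. Each Lagrangian is convex in the derivative. So the Legendre and Weierstrass conditions hold, and neither can exclude $y^*$.

\begin{example}
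Let $\mu>0$ and
\[
J[y]=\int_{-1}^1\bigl[x^2(D^\alpha y)^2-\mu y^2\bigr]dx .
\]
Here $P>0$ except at $x=0$, where $P=Q=0$ and $R=-2\mu$. Thus $(L_2)$ fails at that single point. Since $2\alpha<1+\alpha$, Theorem~\ref{main}(d) shows that $y^*$ is not a weak minimizer for any $\alpha<1$ and $\mu>0$. For $\alpha=1$, in contrast, Hardy's inequality makes it a global minimizer whenever $\mu\le1/4$.
\end{example}

\begin{example}
Let $n=2$ and $L=y\cdot u+\mu(y_1u_2-y_2u_1)$. Then $P=R=0$, and $S$ has the eigenvalues $2\cos(\pi\alpha/2)\pm2\mu\sin(\pi\alpha/2)$. Condition $(L_1)$ reads
\[
|\mu|\le\cot(\pi\alpha/2).
\]
By \eqref{fourier}, this inequality also implies $J[I^\alpha u]\ge0$ for all $u$. It therefore characterizes the minimality of $y^*$. Real vectors do not detect it, since $\ip{Sv}{v}=2\cos(\pi\alpha/2)|v|^2$ for real $v$. As $\alpha\to1$ it becomes Goh's condition $\mu=0$.
\end{example}

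\begin{example}
Let $k\ge2$, $n=m=\lceil k/2\rceil$, $p=\lfloor k/2\rfloor$, and
\[
L=\sum_{j=2}^m(u_j-y_{j-1})^2-y_my_p .
\]
The vector $v_j=(\omega t)^{j-1}$ shows that $(L_k)$ fails. For an arbitrary unit vector $v$, put $\eta=\omega tv$ and $d^2=\sum_{j\ge2}|v_j-\eta_{j-1}|^2$. Then $|\eta_j|\le C(t^j+td)$. For small $t$,
\[
\tfrac12\ip{\LL v}{v}\ge d^2-C(t^k+t^{p+1}d+t^2d^2)\ge-Ct^k .
\]
So $(L_{k-1})$ holds. When $(k-1)\alpha<1$, the extremal is excluded by $(L_k)$ and by no condition of lower order.
\end{example}

\section{Conclusions}\label{s6}

We have extended the fractional Legendre condition to a sequence of pointwise conditions that remain informative along singular extremals. They depend only on the value of the Hessian at the point. For smooth data, exactly the orders $k<1+1/\alpha$ are necessary. For rough data we found the exact H\"older thresholds, both for validity on an open dense set and for validity at every interior point. In the scalar case, the inequality $P\ge0$ improves, with no additional hypothesis, to the lexicographic nonnegativity of $(P,Q,R)$ almost everywhere.

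Two questions remain open. For $n\ge2$, we do not know whether the exceptional sets in parts (b) and (c) of Theorem~\ref{main} always have measure zero. Also, for $k\ge1+1/\alpha$ it is natural to look for corrected conditions involving derivatives of the Hessian, as in Kelley's classical condition.

\end{document}
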